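# NON-BOREL SETS OF STRONG MINIMA FOR PROBLEMS WITH BOUNDED STATE VARIABLES AND INTEGRABLE CONTROLS

Claude

*Autonomous unpublished manuscript*

Russak's sufficiency theorem for problems with state constraints and integrable controls assumes Lipschitz dynamics and a Weierstrass condition on a whole neighborhood of the arc. If the Lipschitz condition is dropped, or if the Weierstrass condition is imposed only along the arc, we show that the parameter values giving a strong minimum can form any coanalytic set, although the second variation is always positive. This occurs in one-parameter polynomial families of fixed degree and dimension, so no Borel condition is both necessary and sufficient. With the length integrand as running cost, linear growth of the dynamics in the control is the exact threshold.

**1. Introduction.** We deal with arcs

$$a:\quad x(t),\qquad p(t),\qquad b,\qquad 0\le t\le 1,$$

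made up of a state $x(t)\in\mathbb R^N$, a control $p(t)$ and a parameter $b$. The points $(t,x,p)$ range over an open set $R$, and $b$ over another open set. The constraints are

$$\dot x=f(t,x,p)\quad\text{a.e.},\tag{1-1}$$

$$\psi^\alpha(t,x(t))\le0,\qquad \alpha=1,\dots,m,\tag{1-2}$$

$$I_\gamma(a)\le0\quad(1\le\gamma\le m'),\qquad I_\gamma(a)=0\quad(m'<\gamma\le m''),\tag{1-3}$$

$$x(0)=X^0(b),\qquad x(1)=X^1(b),\tag{1-4}$$

where

$$I_\gamma(a)=g_\gamma(b)+\int_0^1L_\gamma(t,x,p)\,dt,\qquad \gamma=0,\dots,m''.\tag{1-5}$$

Such an arc is *admissible* if $x$ is absolutely continuous and $p$, $f$, $L_\gamma$ are integrable along it. An admissible arc $a_0$ is a *strong minimum* if $I_0(a)\ge I_0(a_0)$ for all admissible $a$ with $\max|x-x_0|+|b-b_0|$ small. The minimum is *proper* if equality forces $a=a_0$.

In [15] Russak gives sufficient conditions for a proper strong minimum, using the indirect method of Hestenes [7] and Pennisi [12]. He singles out four hypotheses which do not come from the theory of necessary conditions:

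- differentiability of the multipliers;
- a bound on the number of degenerate constraints;
- a Weierstrass condition on a neighborhood of $a_0$;
- a Lipschitz condition on $f$, uniform in the control.

Bonnans, Dupuis and Pfeiffer [4] later treated much more general constraints, but for comparison arcs whose controls obey a fixed bound. We ask how far the four hypotheses can be weakened when all integrable controls compete.

The first two can be deleted, and the last can be relaxed to a growth condition. This is an adaptation of the known method, included to locate the boundary. Our main results concern what lies beyond it. Without the growth condition, or without the neighborhood, strong minimality is not a Borel property of the coefficients of a polynomial problem. Hence it cannot be characterized by any condition built from continuous functions of the coefficients by countably many limits, inequalities, unions and intersections.

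The closest earlier negative results known to us exclude particular criteria. Bolza [2] showed that the classical conditions along an extremal do not suffice and added a fifth necessary condition [3]. Hahn [6] showed that the five still do not suffice. In another subject, Arnol'd [1] excluded algebraic criteria for Lyapunov stability.

Three known ideas enter our construction. The confinement of an arc to a cusp comes from Manià's example [10] of the Lavrentiev phenomenon (see [5]). The use of periodic functions to impose Diophantine conditions on real variables is due to Richardson [13]. The encoding of analytic sets by limits along paths is familiar from the work of Mazurkiewicz and Nikodym on asymptotic values and accessible points.

**2. Assumptions.** As in [15], the $\psi^\alpha$ are of class $C^3$, the other data are of class $C^2$, and $a_0$ is admissible with continuous control $p_0$. Put $\phi^\alpha=\psi^\alpha_t+\psi^\alpha_xf$ and $S^\alpha=\{t:\psi^\alpha(t,x_0(t))=0\}$. Repeated indices $\alpha$ and $\gamma\ge1$ are summed, and derivatives without arguments are taken along $a_0$.

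(H1) There are constants $\lambda_\gamma$, finite nonnegative measures $\nu_\alpha$ on $S^\alpha$ and a Lipschitz function $z(t)$ with the following properties. For $\gamma\le m'$ we have $\lambda_\gamma\ge0$, with $\lambda_\gamma=0$ if $I_\gamma(a_0)<0$. With $\mu_\alpha(t)=\nu_\alpha((t,1])$, the functions

$$G=L_0+\lambda_\gamma L_\gamma+\mu_\alpha\phi^\alpha-z\cdot f-\dot z\cdot x,\tag{2-1}$$

$$B=g_0+\lambda_\gamma g_\gamma+\nu_\alpha([0,1])\,\psi^\alpha(0,X^0)+z(1)\cdot X^1-z(0)\cdot X^0\tag{2-2}$$

satisfy $B_b=0$, and $G_x=0$, $G_p=0$ almost everywhere.

Next set

$$E(t,x,q)=G(t,x,q)-G(t,x,p_0(t))-G_p(t,x,p_0(t))(q-p_0(t)),\qquad \ell(u)=\sqrt{1+|u|^2}-1.\tag{3}$$

(H2) There is $\epsilon_0>0$ such that

$$E(t,x,q)\ge\epsilon_0\,\ell(q-p_0(t))\tag{4}$$

whenever $(t,x,q)\in R$, all $\psi^\alpha(t,x)\le0$, and $|x-x_0(t)|<\epsilon_0$.

(H3) There is a constant $C$ such that, at the same points,

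$$|f|+\sum_{\gamma\ge1}|L_\gamma|\le C(1+E).\tag{5}$$

This is a form of Hestenes' $E$-dominance.

A variation $\delta a=(\delta x,\delta p,\delta b)$, with $\delta p$ square integrable, is *admissible* if:

- it satisfies the linearizations of (1-1) and (1-4);
- $\psi^\alpha_x\delta x\le0$ on $S^\alpha$, with equality $\nu_\alpha$-a.e.;
- the first variation of each active $I_\gamma$, $\gamma\ge1$, is nonpositive, and is zero if $\gamma>m'$ or $\lambda_\gamma\ne0$.

(H4) Every non-null admissible variation gives a positive value to

$$J_2=B_{bb}\,\delta b\,\delta b+\int_0^1\big(G_{xx}\,\delta x\,\delta x+2G_{xp}\,\delta x\,\delta p+G_{pp}\,\delta p\,\delta p\big)\,dt.\tag{6}$$

We compare these with hypotheses (i)–(vi) of [15]. The Weierstrass inequality there, formula (11) in (vc), has the term $|\dot\mu_\alpha\bar\phi^\alpha(t,x,q)|$ on its right side, where $\bar\phi=\phi/\sqrt{1+\phi^2}$. This forces $\dot\mu=0$. Indeed, at an interior time the active $\phi^\alpha$ vanish, and the rank condition (iii) gives $u$ with $\phi^\alpha_pu=-1$ for all $\alpha$. At $x=x_0$, $p=p_0$, $q=p_0+\epsilon u$, the left side is $O(\epsilon^2)$, while the right side is at least a positive multiple of $\epsilon\sum|\dot\mu_\alpha|$.

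By (ii), at most one constraint is then active at any point near $a_0$, so the set $R_0$ of [15] does not restrict $q$ there. Thus (vc) and (vi) give (H2) and (H3), and the hypotheses of [15, Theorem 3.1] imply ours. Two of our examples contain a constant $\theta\in\{0,1\}$. The value $0$ gives $\mu=0$, as suits the printed hypotheses, and the value $1$ gives $\dot\mu=-1$.

**3. Statement of the results.** A *family* will mean a problem whose data are defined on the whole space and are jointly continuous in their arguments and a real parameter $c$, together with admissible arcs $a_c$ depending continuously on $c$. It is *polynomial* if the data are polynomials. We write

$$\mathcal M=\{c:\ a_c\text{ is a strong minimum}\}.$$

A subset of the line is *analytic* if it is the projection of a $G_\delta$ subset of the plane, and *coanalytic* if its complement is analytic. Some coanalytic sets are not Borel [9, §14]. In Theorems 3.2–3.4, $\mathcal S$ is an arbitrary coanalytic set.

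**THEOREM 3.1.** *An arc satisfying* (H1)–(H4) *is a proper strong minimum.*

The next theorem shows that the growth allowed by (H3) is exact.

**THEOREM 3.2.** *There are a polynomial $g(\bar x)$ and polynomial vector fields $Y_1(c,\bar x),\dots,Y_K(c,\bar x)$ with the following property. Let $\kappa\ge0$ be a $C^2$ function on the line with $\kappa(0)=0$. Consider the problem, with state $(h,\bar x)$ and free right end,*

$$\begin{gathered}I_0=g(\bar x(1))+\int_0^1(\ell(p)+\theta h)\,dt,\qquad h\ge0,\\ \dot h=p^0,\qquad \dot{\bar x}=\sum_{j=1}^K\kappa(p^j)Y_j(c,\bar x),\qquad h(0)=0,\quad \bar x(0)=0.\end{gathered}\tag{7}$$

*For every $c$ the null arc satisfies* (H1), (H2), (H4). *For $\theta=0$ it satisfies every hypothesis of* [15, Theorem 3.1] *other than the Lipschitz condition* (vi). *If $\kappa(u)/(1+|u|)$ is bounded, then $\mathcal M=\mathbb R$. Otherwise $\mathcal M=\mathcal S$.*

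The same happens for the dynamics $\dot x=p$ when the neighborhood in (H2) is lost at one point of the arc.

**THEOREM 3.3.** *There is a polynomial $F(t,x,p)$, a sum of squares, such that the following holds for the problem*

$$I_0=\int_0^1(F(t,x,\dot x)+\theta h)\,dt,\qquad x=(h,\bar x),\qquad h\ge c,\qquad x(0)=x(1)=(c,0),\tag{8}$$

*and the constant arc $a_c$.*

(a) *For every $c$,* (H1) *and* (H4) *hold. Along $a_c$, the function $E$ is a fixed positive definite quadratic form in $q$. Inequality* (4) *holds for all $q$ and all $(t,x)$ outside a set whose closure meets $a_c$ only at $t=0$.*

(b) *For every $c$, $a_c$ is the unique global minimizer among Lipschitz admissible arcs.*

(c) *If $c\in\mathcal S$, then $a_c$ is the unique global minimizer among all admissible arcs. If $c\notin\mathcal S$, there are admissible arcs of smaller cost converging to $a_c$ in $W^{1,1}$. Thus $\mathcal M=\mathcal S$.*

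*For $\theta=0$ these statements remain true when the constraint $h\ge c$ is deleted.*

In these two examples the state constraint is not the source of the difficulty, and in (7) the linearized system is not controllable. The next example has neither feature.

**THEOREM 3.4.** *There is a polynomial family with one linear state constraint, quadratic $I_0$, and $f_p$ surjective along $a_c$, such that each $a_c$ satisfies every hypothesis of* [15, Theorem 3.1] *other than* (vi), *and $\mathcal M=\mathcal S$. If the state constraint is deleted, $\mathcal M$ becomes empty.*

**COROLLARY 3.1.** *The dimensions, and the degrees of the polynomials constructed in Theorems 3.2–3.4, can be bounded independently of $\mathcal S$. For some $N$ and some degree, consider the finite-dimensional space of polynomial integrands of at most that degree, with end conditions $x(0)=x(1)=0$. Neither of the following subsets is Borel:*

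(a) *the integrands for which $x=0$ is a strong minimum among absolutely continuous arcs;*

(b) *the integrands exhibiting the Lavrentiev phenomenon, that is, having a smaller infimum over absolutely continuous arcs than over Lipschitz arcs.*

*There are also families as in Theorems 3.3 and 3.4, with integer coefficients, for which $\mathcal M\cap\mathbb N$ is $\Pi^1_1$-complete.*

Finally, no worse sets can occur, and the use of merely integrable derivatives in Corollary 3.1(a) is essential for nonnegative integrands.

**THEOREM 3.5.** (a) *For every family, $\mathcal M$ is coanalytic.*

(b) *Let $F(c,t,x,p)\ge0$ be continuous and let $1<\beta\le\infty$. The set of $c$ for which $x=0$ is a strong minimum of $\int F\,dt$, among arcs with $x(0)=x(1)=0$ and $\dot x\in L^\beta$, is Borel.*

**4. Limits of comparison arcs.** We prove Theorem 3.1. Let $\Delta$ denote the increment from $a_0$ to an admissible arc $a$. Fubini's theorem and an integration by parts give

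$$\Delta I_0=\Delta B+\int_0^1\Delta G\,dt+\Theta(a),\qquad \Theta(a)=-\lambda_\gamma I_\gamma(a)-\int\psi^\alpha(t,x)\,d\nu_\alpha.\tag{9}$$

Each summand of $\Theta$ is nonnegative.

Suppose that $a_n\ne a_0$, $I_0(a_n)\le I_0(a_0)$ and $\epsilon_n=|\Delta b|+\max|\Delta x|\to0$. Put $u_n=p_n-p_0$, $E_n=E(t,x_n,p_n)$ and $k_n^2=\epsilon_n^2+\int E_n\,dt$. By (H2), $k_n>0$. By (H1) and Taylor's theorem in $x$,

$$\Delta G=E_n+\tfrac12G_{xx}\Delta x\Delta x+G_{xp}\Delta x\,u_n+o(\epsilon_n^2+\epsilon_n|u_n|),\tag{10}$$

uniformly for almost all $t$. Since $\ell(u)\ge\frac13\min(|u|,|u|^2)$, we have $\int|u_n|\le C(k_n+k_n^2)$. Hence (9) gives $k_n^2+\Theta(a_n)\le C\epsilon_n(k_n+k_n^2)$. For large $n$ it follows that

$$0<k_n\le C\epsilon_n,\qquad \Theta(a_n)\le C\epsilon_n^2.\tag{11}$$

Let $\Sigma_n=\{t:|u_n|\le\sqrt{\epsilon_n}\}$. The integral of $|u_n|$ outside $\Sigma_n$ is $O(\epsilon_n^{3/2})$, and $\delta p_n=1_{\Sigma_n}u_n/\epsilon_n$ is bounded in $L^2$. Along a subsequence, $\delta p_n\to\delta p$ weakly and $\Delta b/\epsilon_n\to\delta b$.

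If $\Lambda$ is $f$ or one of the $L_\gamma$ with $\gamma\ge1$, then

$$|\Delta\Lambda-\Lambda_x\Delta x-\Lambda_pu_n|\le C(\epsilon_n^2+E_n).\tag{12}$$

For $|u_n|$ below a small fixed number this is Taylor's theorem with (H2). For larger $|u_n|$, (H2) gives $1+|u_n|\le CE_n$, and (H3) applies.

Thus $\Delta x/\epsilon_n$ solves the linearized equation with control $\delta p_n$, up to an error tending to zero in $L^1$. By variation of constants it converges uniformly to a solution $\delta x$ with control $\delta p$. By (12), $\Delta I_\gamma/\epsilon_n$ tends to the first variation of $I_\gamma$ for $\gamma\ge1$. The constraints on $a_n$, together with $\Theta(a_n)/\epsilon_n\to0$, show that $\delta a$ is admissible. It is non-null because $|\delta b|+\max|\delta x|=1$.

On $\Sigma_n$ we have $E_n=\frac12G_{pp}u_nu_n+o(|u_n|^2)$, and elsewhere $E_n\ge0$. Also $G_{pp}\ge0$ by (H2). Divide (9) by $\epsilon_n^2$ and use (10) and weak lower semicontinuity. We obtain $J_2\le0$, contrary to (H4). ∎

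**5. Definition of the polynomials $\Phi$, $P_1$, $P_2$.** Call a sequence $U_1\supset U_2\supset\cdots$ of open subsets of $\mathbb R^3$ *effective* if one algorithm lists, for every $k$, rational open boxes whose union is $U_k$. The first lemma is the usual construction of a universal set.

**LEMMA 5.1.** *There is an effective sequence such that for every coanalytic $\mathcal S$ there is a real $\sigma$ with*

$$c\notin\mathcal S\iff(\sigma,c,\xi)\in\bigcap_kU_k\ \text{ for some real }\xi.\tag{13}$$

*Proof.* Let $O_n$ be the set of $\sigma$ for which the fractional part of $4^n\sigma$ lies in $(\frac12,1)$. If $\sigma=\sum_{n\ge0}\sigma_n4^{-n-1}$ with $\sigma_n\in\{1,2\}$, then $\sigma\in O_n$ exactly when $\sigma_n=2$. List the rational open rectangles as $\mathcal R_j$, choose a computable injection $n(i,j)$, and put

$$U_k=\bigcap_{i\le k}\bigcup_jO_{n(i,j)}\times\mathcal R_j.$$

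The complement of $\mathcal S$ is the projection of an intersection of open plane sets $\Omega_i$. Choose the digits so that $\sigma_{n(i,j)}=2$ exactly when $\mathcal R_j\subset\Omega_i$. ∎

From now on we use only an effective sequence and a number $\sigma$ satisfying (13). Put $\rho_k=1/(2\pi k)$. We write $\mathbf 1=(1,\dots,1)$ and take exponentials of vectors componentwise. Polynomials in complex variables are understood as polynomials in their real and imaginary parts.

**LEMMA 5.2.** *There are positive integers $d,e$ and a polynomial $\Phi(u,r,v,\zeta)$ with integer coefficients on $\mathbb R^3\times\mathbb R\times\mathbb R^{d+1}\times\mathbb C^{d+1}$, depending only on the sequence $U_k$, with these properties.*

(a) *If $u\in\bigcap U_k$, then for each $k\ge2$ there is $v^k\in2\pi\mathbb Z^{d+1}$ with $\Phi(u,r,v^k,\mathbf 1)<1$ for $\rho_{k+1}\le r\le\rho_k$.*

(b) *If $\Phi(u^j,r^j,v^j,\zeta^j)<1$ along a sequence with $r^j\to0$ and*

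$$(1+|v^j|)^e\big(|u^j-u|+|\zeta^j-\exp iv^j|\big)\to0,\tag{14}$$

*then $u\in\bigcap U_k$.*

*Proof.* Let $\mathcal N$ consist of those $(n_1,\dots,n_5)\in\mathbb Z^5$ with $n_1,n_2\ge1$ for which the closed cube with center $(n_3,n_4,n_5)/n_2$ and half-side $1/n_2$ lies in $U_{n_1}$. Such an inclusion is witnessed by finitely many listed boxes, so $\mathcal N$ is recursively enumerable.

By the Davis–Putnam–Robinson–Matiyasevich theorem [11], every recursively enumerable set of integer tuples is the projection of the set of integer zeros of an integer polynomial. After homogenizing, we obtain an integer form $D(n_0,\dots,n_d)$ of degree $e\ge1$ such that $(n_1,\dots,n_5)\in\mathcal N$ exactly when $D(1,n_1,\dots,n_d)=0$ for some integers $n_6,\dots,n_d$. With $v=(v_0,\dots,v_d)$, put

$$\Phi=(1+|v|^2)^e|\zeta-\mathbf 1|^2+(v_0-6)^2+D(v)^2+|v_2u-(v_3,v_4,v_5)|^2+4(rv_1-1)^2.\tag{15}$$

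For (a), Dirichlet's approximation theorem gives integers with $|n_2u-(n_3,n_4,n_5)|<1/20$ and $n_2$ arbitrarily large. Since $U_k$ is open, we may arrange that $(k,n_2,\dots,n_5)\in\mathcal N$. Complete this to a zero $n=(1,k,n_2,\dots,n_d)$ of $D$ and put $v^k=2\pi n$. Then

$$\Phi\le(2\pi-6)^2+(\pi/10)^2+4/9<1.$$

For (b), drop the index $j$ from $r,v,\zeta$. The last term of (15) gives $rv_1>\frac12$, so $|v_1|\to\infty$. The first term and (14) give $|\exp iv-\mathbf 1|=O(|v|^{-e})$. Hence $|v-2\pi n|=O(|v|^{-e})$ for an integer vector $n$. For large $j$ the second term forces $n_0=1$. Since $\nabla D=O(|v|^{e-1})$, the third gives $(2\pi)^e|D(n)|\le1+o(1)$, so $D(n)=0$.

Thus $(n_1,\dots,n_5)\in\mathcal N$ and $n_1\to\infty$. The fourth term and (14) give $2\pi|n_2u-(n_3,n_4,n_5)|\le1+o(1)$. Therefore $u\in U_{n_1}$ for all large $j$, and the $U_k$ decrease. ∎

Introduce the variables

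$$y=(r,s,\Xi,V,Z)\in\mathbb R^3\times\mathbb R^{d+1}\times\mathbb C^{d+1},\qquad (\xi,v,\zeta)=(\Xi,V,Z)/s\quad\text{when }s\ne0.\tag{16}$$

Choose an integer $e'$ with $2e'\ge\deg\Phi+2$ and define

$$P_1(c,y)=s^{2e'}\big[1-\Phi((\sigma,c,\xi),r,v,\zeta)\big],\tag{17-1}$$

$$P_2(\tilde r,y)=s^2\tilde r^2-|V|^2-|Z-s\mathbf 1|^2.\tag{17-2}$$

Both are polynomials vanishing at $y=0$. We have $P_1>0$ exactly when $s\ne0$ and $\Phi<1$. We have $P_2>0$ exactly when $s\ne0$ and $|v|^2+|\zeta-\mathbf 1|^2<\tilde r^2$.

All our comparison arcs will follow one path. Let $c\notin\mathcal S$. Take $\xi$ from (13), and take $v^k$ from Lemma 5.2(a) with $u=(\sigma,c,\xi)$. For positive numbers $s_k$ decreasing strictly to zero, put $y_k=(\rho_k,s_k,s_k\xi,0,s_k\mathbf 1)$. Join $y_{k+1}$ to $y_k$ by a path $\Gamma_k$ on which $\xi$ is constant and $\zeta=\exp iv$. It has four pieces, on each of which only one of $r,s,v$ moves:

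1. $s$ increases from $s_{k+1}$ to $s_k$, with $v=0$;
2. $v$ moves from $0$ to $v^k$, one coordinate at a time;
3. $r$ increases from $\rho_{k+1}$ to $\rho_k$;
4. $v$ returns to $0$, one coordinate at a time.

On piece 1 we have $P_2(s,y)>0$, and on piece 3 we have $P_1(c,y)>0$. The total length of pieces 1, 2 and 4 is at most $s_k$ times a number depending only on $d$, $\xi$ and $v^k$. Fix the $s_k$ so that this length is at most $\rho_k-\rho_{k+1}$. The paths $\Gamma_k$, $k\ge n$, then form a path $\Gamma^n$ from $0$ to $y_n$ of length at most $2\rho_n$.

**6. Dynamics of superlinear growth.** We prove Theorem 3.2. Let $\bar x=(\tilde r,y)$ and $g=(r-\tilde r)^2-r^3$. The fields $Y_j$ are the following, unlisted components being zero:

$$\begin{gathered}\dot r=P_1(c,y);\qquad \dot{\tilde r}=P_2(\tilde r,y);\qquad(\dot s,\dot\Xi,\dot V,\dot Z)=(s,\Xi,V,Z);\\ (\dot V_l,\dot Z_l)=\pm(s,iZ_l),\qquad l=0,\dots,d.\end{gathered}\tag{18}$$

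All vanish at the origin.

Take $b=x(1)$, $\psi=-h$ and $\nu=\theta\,dt$. Let the $h$-component of $z$ be $-\theta(1-t)$, and the others zero. Then $B=g$ and $G=E=\ell$, which gives (H1) and (H2). Admissible variations have $\delta\bar x=0$, so $J_2=\int|\delta p|^2$ and (H4) holds. For $\theta=0$ all multipliers vanish, there is one state constraint with $\phi=-p^0$, and the Weierstrass function of $G$ is that of the length integrand. Hence (i)–(v) of [15] hold. If $\kappa(u)/(1+|u|)$ is bounded, (H3) holds and Theorem 3.1 gives $\mathcal M=\mathbb R$.

Suppose now that this ratio is unbounded. Consider an admissible arc with $|r(1)|<1$ and $g(\bar x(1))<0$. At $t=1$ we have $r>0$ and $|r-\tilde r|<r^{3/2}<r$, so also $\tilde r>0$. Since $\kappa\ge0$, the function $s^2$ is nondecreasing, and $\{t:s\ne0\}$ is an interval. On it $\xi$ and $\zeta_l\exp(-iv_l)$ are constant, because every field in (18) annihilates them.

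Arbitrarily soon after the last zero of $\tilde r$ there are times at which the differential equation holds and $\dot{\tilde r}>0$. At these times $P_2>0$. Along a sequence of them $\tilde r\to0$, so $v\to0$ and $\zeta\to\mathbf 1$. Consequently $\zeta=\exp iv$ throughout the interval. Likewise there is a sequence of times with $r\to0$ and $P_1>0$. Lemma 5.2(b) and (13) give $c\notin\mathcal S$. Thus for $c\in\mathcal S$ every nearby admissible arc has $I_0\ge\int\ell(p)$, and the null arc is a proper strong minimum.

Let $c\notin\mathcal S$. Follow $\Gamma^n$, and at the end of each $\Gamma_k$ raise $\tilde r$ from $\rho_{k+1}$ to $\rho_k$. This is possible because $P_2=s^2\tilde r^2>0$ there. The resulting path consists of countably many integral curves of the fields (18), with finite flow times $\tau_1,\tau_2,\dots$, counted from its end. Choose $u_j$ with

$$(1+|u_j|)\,\tau_j/\kappa(u_j)\le2^{-j-1}\rho_n^3.$$

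Traverse the $j$th curve in time $\tau_j/\kappa(u_j)$, with the corresponding control equal to $u_j$ and all others zero. Start at $t=0$, and use $p=0$ after the end of the path. The duration of the motion and $\int|p|$ are both at most $\rho_n^3/2$. The path has length at most $3\rho_n$, so the state is absolutely continuous and the arc is admissible. Its cost is at most $\rho_n^3/2-\rho_n^3<0$. Letting $n\to\infty$ gives $c\notin\mathcal M$. ∎

**7. Definition of the integrand $F$.** In problem (8) every velocity is allowed, so the rules (18) must be enforced through the cost. Let $x=(h,y,w_0,w_1)$ and fix an odd integer $M>2e+6$. Define

$$\Pi(y)=r^2s^2(1-|y|^2),\qquad T=\{(t,x):0\le t<\Pi(y)^M\}.\tag{19}$$

We call $T$ the *cusp*. Writing velocities with dots, set

$$\begin{gathered}Q=\big[1-s^2(\Pi^M-t)\dot w_0^2\big]^2,\qquad \chi=P_1(h,y)\,\dot w_1^2,\\ A_1=(1-\chi)\dot r,\qquad A_2=\big(1-P_2(s,y)\dot w_1^2\big)\dot s,\\ \omega_*=s\dot\Xi-\Xi\dot s,\qquad \omega_l=s(s\dot Z_l-Z_l\dot s)-iZ_l(s\dot V_l-V_l\dot s).\end{gathered}\tag{20}$$

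With $\omega=(\omega_*,\omega_0,\dots,\omega_d)$, the integrand is

$$F=\dot h^2+Q\big(|\dot y|^2+|\dot w|^2+2\chi^2\big)+(1+A_1)^2+A_2^2+|\omega|^2.\tag{21}$$

The velocity $\dot w_0$ can cancel the second term, but only in the cusp. Similarly $\dot w_1$ can cancel $A_1$ or $A_2$ while $r$ or $s$ moves, but only where $P_1>0$ or $P_2>0$ respectively. Where $s\ne0$,

$$\dot\xi=s^{-2}\omega_*,\qquad \frac d{dt}\big(\zeta_l\exp(-iv_l)\big)=s^{-3}\omega_l\exp(-iv_l).\tag{22}$$

Take $\psi=c-h$ and $\nu=\theta\,dt$. Let $z$ have $h$-component $-\theta(1-t)$, $r$-component $2$, and other components zero. Then $G=F-2\dot r=1+E$, where

$$E=\dot h^2+Q\big(|\dot y|^2+|\dot w|^2+2\chi^2\big)-2\chi\dot r+A_1^2+A_2^2+|\omega|^2.\tag{23}$$

On bounded sets $E=O(|\dot x|^2)$, and at $y=0$ it equals $|\dot x|^2+\dot r^2+\dot s^2$. This gives (H1) and (H4). Outside $T$ we have $Q\ge1$. Since $2\chi\dot r\le2\chi^2+\frac12\dot r^2$,

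$$E\ge\tfrac12|\dot x|^2\ge\ell(\dot x)\qquad\text{outside }T.\tag{24}$$

This proves Theorem 3.3(a). Finally, the end conditions give

$$I_0(a)-I_0(a_c)=\int_0^1\big(E+\theta(h-c)\big)\,dt.\tag{25}$$

**8. Arcs which enter the cusp.**

**LEMMA 8.1.** *Let $x$ be absolutely continuous, with $x(0)=(c,0)$ and $\int F\,dt\le1$. If $(t_*,x(t_*))\in T$ for some $t_*$, then $x$ is not Lipschitz and $c\notin\mathcal S$.*

*Proof.* Necessarily $t_*>0$. Where $\Pi>0$ we have $|y|<1$ and

$$\Pi\le\tfrac14,\qquad \Pi\le\tfrac12\min(|r|,|s|),\qquad|\nabla\Pi|\le|y|^3(1-|y|^2)+\tfrac12|y|^5\le1.$$

We claim that $\Pi(y(t))>\frac12t^{1/M}$ on $(0,t_*]$. Otherwise let $t'$ be the last time before $t_*$ at which equality holds. Let $t''$ be the first later time at which $\Pi=t^{1/M}$, and put $\eta=(t'')^{1/M}\le\frac14$. On $[t',t'']$ the arc is outside $T$, so $F\ge|\dot y|^2$, and also $\Pi>0$. Hence

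$$\tfrac12\eta\le\Pi(y(t''))-\Pi(y(t'))\le\int_{t'}^{t''}|\dot y|\,dt\le\sqrt{t''}=\eta^{M/2}\le\tfrac14\eta,$$

which is impossible. The claim gives

$$|r(t)|>t^{1/M},\qquad |s(t)|>t^{1/M},\qquad |v(t)|<t^{-1/M}\qquad(0<t\le t_*).\tag{26}$$

In particular $x$ is not Lipschitz.

By (21), the $L^2$ norms of $\dot h$, $A_2$ and $\omega$ are at most $1$, and that of $A_1$ is at most $2$. By (22), (26) and Schwarz's inequality, the functions $\xi$ and $\zeta_l\exp(-iv_l)$ have limits as $t\to0$. They differ from these limits by $O(t^{1/2-3/M})$.

If $P_2(s,y)\le0$ for all small $t$, then $|\dot s|\le|A_2|$ there. This gives $|s(t)|\le\sqrt t$, contrary to (26). So $P_2>0$ along a sequence of times tending to zero. Along it $|v|^2+|\zeta-\mathbf 1|^2<s^2\to0$. The limit of each $\zeta_l\exp(-iv_l)$ is therefore $1$. With $\xi_0=\xi(0+)$, we obtain

$$(1+|v|)^e\big(|h-c|+|\xi-\xi_0|+|\zeta-\exp iv|\big)=O\big(t^{1/2-(e+3)/M}\big)\to0.\tag{27}$$

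In the same way, $P_1\le0$ for all small $t$ would give $|r(t)|\le2\sqrt t$, contrary to (26). Thus $\Phi((\sigma,h,\xi),r,v,\zeta)<1$ along a sequence of times tending to zero, and $r\to0$ along it. By (27) and Lemma 5.2(b), $(\sigma,c,\xi_0)\in\bigcap U_k$. Hence $c\notin\mathcal S$. ∎

**LEMMA 8.2.** *Let $c\notin\mathcal S$. For each $n\ge2$ there are a time $0<\tau_n\le\rho_n^6$ and an admissible arc for* (8) *with $h\equiv c$, which has length at most $3\rho_n$ on $[0,\tau_n]$, is affine on $[\tau_n,1]$, and satisfies*

$$\int_0^tE\,dt\le0\quad(t\le\tau_n),\qquad \int_0^tE\,dt=-2\rho_n+O(\rho_n^2)\quad\text{uniformly for }t\ge\tau_n.\tag{28}$$

*Proof.* On $\Gamma_k$ we have $r,s>0$ and $|y|<1$, so $\Pi\ge\Pi_k$ for some $\Pi_k>0$. Let $\tau_k$ decrease strictly to zero, with $\tau_k\le\min(\frac12\Pi_k^M,\rho_k^6)$. For $k\ge n$, let $y$ traverse $\Gamma_k$ at constant speed during $[\tau_{k+1},\tau_k]$. Put $w(0)=0$ and

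$$\dot w_0=\big[s^2(\Pi^M-t)\big]^{-1/2},\qquad \dot w_1=\begin{cases}P_2(s,y)^{-1/2}&\text{on piece 1,}\\ P_1(c,y)^{-1/2}&\text{on piece 3,}\\ 0&\text{on pieces 2 and 4.}\end{cases}$$

On this interval $|\dot w|\le C_k$, where $C_k$ does not depend on the choice of times. We may therefore require also that $C_k\tau_k\le\rho_k-\rho_{k+1}$.

The arc on $[0,\tau_n]$ is then absolutely continuous, of length at most $3\rho_n$. On it $Q=A_1=A_2=0$, and $\omega=0$ by (22). Hence $F=1$ and $\int_0^tE\,dt=-2r(t)\le0$, with $r(\tau_n)=\rho_n$. On $[\tau_n,1]$ return linearly to $(c,0)$. There $|\dot x|\le3\rho_n/(1-\tau_n)$, so $E=O(\rho_n^2)$. ∎

**9. Proof of Theorems 3.3 and 3.4 and of Corollary 3.1.**

*Proof of Theorem 3.3.* Part (a) was proved in §7. Suppose that $a\ne a_c$ is admissible and $I_0(a)\le I_0(a_c)$. Then $\int F\le1$, and by (24) and (25) the arc enters $T$. Lemma 8.1 gives (b) and the first half of (c). Lemma 8.2 and (25) give the second half. The constraint $h\ge c$ was used only to ensure $\theta(h-c)\ge0$, so it can be deleted when $\theta=0$. ∎

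*Proof of Theorem 3.4.* Adjoin a scalar state $x^0$ to $x$, and use controls $p,q\in\mathbb R^N$ and $p^0\in\mathbb R$. With $q^3$ taken componentwise and $E$ from (23), consider

$$\begin{gathered}\dot x=p+q^3,\qquad \dot x^0=p^0+2E(t,x,p+q^3),\qquad x^0\le0,\\ x(0)=x(1)=(c,0),\qquad x^0(0)=0,\qquad x^0(1)=b,\\ I_0=\int_0^1\big(|p|^2+|q|^2+2(p^0)^2\big)\,dt-b^2.\end{gathered}\tag{29}$$

Let $a_c$ have zero controls, and take all multipliers zero. Then $G$ is a positive definite quadratic form in the controls, and $\phi_{p^0}=1$, so (i)–(v) of [15] hold. The linearized equations are $\delta\dot x=\delta p$ and $\delta\dot x^0=\delta p^0$. Since $(\delta b)^2\le\int(\delta p^0)^2$, the second variation is positive.

If $c\in\mathcal S$, the unconstrained form of Theorem 3.3 gives $\int E\ge0$ on every admissible arc. Therefore $\int p^0\le b\le0$, and

$$I_0\ge\int_0^1\big(|p|^2+|q|^2+(p^0)^2\big)\,dt.$$

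So $a_c$ is the unique minimizer.

If $c\notin\mathcal S$, take $x$ from Lemma 8.2 and put $p^0=0$. Use $q^3=\dot x$, $p=0$ before $\tau_n$, and $p=\dot x$, $q=0$ afterwards. By (28), for large $n$ we have $x^0\le0$ and $b=-4\rho_n+O(\rho_n^2)$. Also $\int|p|^2\le9\rho_n^2/(1-\tau_n)$, and Hölder's inequality gives

$$\int|q|^2\,dt\le N\tau_n^{1/3}(3\rho_n)^{2/3}=o(\rho_n^2).$$

Thus $I_0\le-7\rho_n^2+o(\rho_n^2)<0$. Since $x^0=-4r$ before $\tau_n$, these arcs converge uniformly to $a_c$. Hence $\mathcal M=\mathcal S$.

Now delete the constraint $x^0\le0$ and fix a small $b>0$. Keep $y=0$ and $w=0$. Use $q$ to make $\dot h=\lambda$ and then $\dot h=-\lambda$, each for a time $b/(4\lambda^2)$, all other controls being zero. Then $x^0(1)=b$. As $\lambda\to\infty$, we have $\max|h-c|\to0$ and $I_0\to-b^2$. So no $a_c$ is a strong minimum. ∎

*Proof of Corollary 3.1.* With the sequence of Lemma 5.1, the polynomials constructed depend on $\mathcal S$ only through $\sigma$. This bounds their degrees and dimensions. Choose $\mathcal S$ not Borel. Under the continuous map $c\mapsto F(t,x+(c,0),p)$, the sets (a) and (b) have inverse images $\mathcal S$ and $\mathbb R\setminus\mathcal S$. Hence they are not Borel.

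For the last assertion, take a uniformly recursive sequence of trees $\mathcal T_n$ of finite sequences of natural numbers such that the set of $n$ for which $\mathcal T_n$ has no infinite branch is $\Pi^1_1$-complete [14, Ch. 16]. Assign computably to each finite sequence $\eta$ a nonempty bounded rational open interval $J_\eta$, so that the intervals of its immediate extensions have disjoint closures inside $J_\eta$. Put

$$U_k=\bigcup\big\{\mathbb R\times(n-\tfrac12,n+\tfrac12)\times J_\eta:\ n\in\mathbb N,\ \eta\in\mathcal T_n\text{ of length }k\big\}.$$

This sequence is effective. Define $\mathcal S$ by (13) with $\sigma=0$. Then $n\in\mathcal S$ exactly when $\mathcal T_n$ has no infinite branch, and (21) and (29) have integer coefficients. ∎

**10. Proof of Theorem 3.5.** (a) Give arcs the complete separable topology of uniform convergence of $x$, $L^1$ convergence of $p$, and convergence of $b$. By Fatou's lemma, the integral of a nonnegative continuous integrand is lower semicontinuous in $(c,a)$. Split the data into positive and negative parts, and write (1-1) in integrated form at rational times. It follows that the pairs $(c,a)$ with $a$ admissible, $I_0(a)<I_0(a_c)$, and $(x,b)$ within $1/j$ of $a_c$ form a Borel set. Projections of Borel sets are analytic, as are countable intersections of analytic sets [9, §14]. Hence $\mathbb R\setminus\mathcal M$ is analytic.

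(b) The function $m(c)=\int F(c,t,0,0)\,dt$ is continuous. The cost of a fixed Lipschitz arc is also continuous in $c$. So for $\beta=\infty$ minimality fails on a $G_\delta$ set.

Let $\beta<\infty$. Put $F_i=F+|p|^\beta/i$, and let $\bar F_i\ge|p|^\beta/i$ be its convex envelope in $p$. The conjugate of $F_i$ in $p$ is continuous in all variables, because the maximum defining it is attained in a locally uniformly bounded set. Therefore the biconjugate $\bar F_i$ is jointly lower semicontinuous.

Let $C_{ij}$ be the set of $c$ for which some arc with zero end values and $\max|x|\le1/j$ has $\int\bar F_i\le m(c)-1/i$. The integral of a nonnegative lower semicontinuous integrand, convex in $p$, is lower semicontinuous under uniform convergence of $(c,x)$ and weak $L^1$ convergence of $p$ [8]. Weak compactness in $L^\beta$ thus shows that $C_{ij}$ is closed. It remains to prove that minimality fails exactly on $\bigcap_j\bigcup_iC_{ij}$.

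An arc with $\dot x\in L^\beta$ and $\int F<m(c)$ satisfies $\int\bar F_i\le m(c)-1/i$ for large $i$. This gives one inclusion.

For the other we use the broken lines of relaxation theory. Let $x$ witness $c\in C_{ij}$, put $\varphi(t)=\bar F_i(c,t,x(t),\dot x(t))$, and let $\epsilon>0$. Almost every $t$ is a point of differentiability of $x$ and a Lebesgue point of $\varphi$. At such a point choose a finite convex combination

$$\dot x(t)=\sum_l\lambda_lp_l,\qquad \sum_l\lambda_lF_i(c,t,x(t),p_l)<\varphi(t)+\epsilon.$$

On $J=[t,t+\tau]$ let $\bar p$ be the mean slope of $x$. Replace $x$ there by the broken line with slopes $p_l+\bar p-\dot x(t)$ on successive intervals of lengths $\lambda_l\tau$. This line has the same end values as $x$. For all small $\tau$ it stays within $\epsilon$ of $x$ and satisfies $\int_JF_i\le\int_J\varphi+2\epsilon\tau$.

By Vitali's theorem, countably many disjoint intervals of this kind cover almost all of $[0,1]$. The new slopes define a function in $L^\beta$, since $|p|^\beta\le iF_i$. Its primitive $\tilde x$ with $\tilde x(0)=0$ agrees with $x$ at the ends of these intervals and at $t=1$, and so equals the broken line on each interval. Therefore $\max|\tilde x|\le1/j+\epsilon$, and the cost of $\tilde x$ is at most $m(c)-1/i+2\epsilon$. Since $j$ is arbitrary and $\epsilon$ can be taken as small as we please, $x=0$ is not a strong minimum. ∎
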